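# Estimating a Stochastic Volatility and its Jump Times: Short Proofs of the Avesani–Bertrand Limit Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let
$$dX_t=b_t\,dt+\sigma(t)\,dW_t$$
be observed on a deterministic, possibly irregular grid, with a random volatility $\sigma$ that may depend on $W$. We give a short proof of the theorem of Avesani and Bertrand on the moving-window estimator of $\sigma^2(t)$. One inequality between Euclidean norms yields consistency when the drift is square integrable and $\sigma^2$ has one-sided limits at $t$. It also yields asymptotic normality when $\sigma(t)\ne0$ and $\sigma^2$ is either constant near $t$, or Hölder continuous with a short enough window. Consistency is almost sure under a summability condition which is automatic for strictly increasing window sizes and cannot be dropped. We also give a short proof of their Central Limit Theorem for a jump time, when the volatility is piecewise constant, the coefficients have bounded fourth moments, and the jump occurs at a deterministic sampling time.

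**Key-words:** Stochastic Volatility, Non-parametric Estimation, Gaussian Coupling, Volatility Jump Times.

**AMS Classifications:** 62M05, 60F05.

## 1 Introduction

The price of a derivative depends on the volatility of the underlying asset, which is neither observed nor constant. It may move gradually or change abruptly, and a useful estimator has to cope with both cases. Avesani and Bertrand [2] studied this problem for the equation
$$dX_t=b_t\,dt+\sigma(t)\,dW_t,\qquad 0\le t\le T. \tag{1}$$
Their estimator averages normalized squared increments over a window of size $A$. Their main result, Theorem 3.1 of [2], is its pointwise convergence and asymptotic normality. Its companion, Theorem 5.1 of [2], says that two such estimators with different windows cross near a volatility jump, with an error which is asymptotically a Gaussian mixture. We prove both.

Rolling-window estimators were also analysed by Foster and Nelson [6]. When the coefficients are independent of $W$, one can condition on them and use the Lindeberg–Feller theorem, as in Figueroa-López and Li [4]. Without independence, the usual route is a martingale limit theorem. It is taken in [2], after a three-term Itô decomposition. For semimartingale volatility it is taken by Alvarez, Panloup, Pontier and Savy [1], Jacod and Protter [7, Section 13.3], and Figueroa-López and Wu [5].

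The simplest earlier argument we know, and the closest to ours, is that of Bollerslev, Li and Liao [3]. For a window of fixed size, they freeze the volatility and couple the estimator in probability with a chi-square variable. We borrow this idea and change its execution in two ways.

First, we compare norms instead of sums of squares. The triangle inequality then leaves no cross terms, and the drift is removed path by path. Second, we bound the error with exponentially high probability on the event that the volatility oscillates little. The same inequality then gives both almost sure convergence and the Central Limit Theorem. There is no localization, no moment assumption, no Itô expansion of the squared increments and no martingale limit theorem.

For the crossing time, the only proof we know is that of [2]. It uses Kolmogorov's continuity lemma three times, together with a preliminary rate of convergence. We replace these steps by one union bound and a deterministic inequality.

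Section 2 gives the assumptions. Section 3 states the theorem on the volatility estimator and proves the inequality behind it. Section 4 states the theorem on the jump time. The two theorems are proved in Appendices A and B. Two assertions of [2] need a precise reading, namely the almost sure limit and the mean square bound on a remainder. Appendix C gives examples showing why.

## 2 Description of the Model

We work on a stochastic basis $(\Omega,\mathcal F,(\mathcal F_t),P)$ satisfying the usual conditions. In (1), $W$ is an $(\mathcal F_t)$-Wiener process and $b,\sigma$ are progressively measurable. This includes the drift $b_t=b(t,X_t)$ of [2]. The assumptions below keep their labels from [2], with the parts we do not need left out.

- **(A0)** $\sup_{t\le T}E\sigma^4(t)<\infty$.
- **(B1)** $\sup_{t\le T}Eb_t^4<\infty$.
- **(A1)** Almost surely, $\sigma$ is a right-continuous step function with finitely many jumps.
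- **(A1′)** (A1) holds and the jump times are sampling times.
- **(A2)** For some $m>0$ and a finite random variable $K$, $|\sigma^2(u)-\sigma^2(u')|\le K|u-u'|^m$ for all $u,u'$.

We may and do assume $\sigma\ge0$. Indeed, with $\operatorname{sgn}0=1$, the process $\int\operatorname{sgn}(\sigma)\,dW$ is a Wiener process by Lévy's theorem, and it drives (1) with coefficient $|\sigma|$. For this and the other classical facts about Brownian motion, see [9].

The sampling times $0=t_0<\dots<t_N=T$ are deterministic. Put $\Delta_i=t_{i+1}-t_i$, $\|\Delta\|=\max_i\Delta_i$, and
$$Y_i=\frac{X_{t_{i+1}}-X_{t_i}}{\sqrt{\Delta_i}},\qquad Z_i=\frac{W_{t_{i+1}}-W_{t_i}}{\sqrt{\Delta_i}},\qquad B_i=\frac1{\sqrt{\Delta_i}}\int_{t_i}^{t_{i+1}}b_u\,du .$$
On any grid, the $Z_i$ are independent standard normal variables.

A *block* is a set $I$ of consecutive indices. We write $\#I$ for its size, $J(I)=\bigcup_{i\in I}[t_i,t_{i+1})$ for its time interval, and $\|Y\|_I=(\sum_{i\in I}Y_i^2)^{1/2}$. By the Cauchy–Schwarz inequality,
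$$\|B\|_I\le\beta_I:=\Big(\int_{J(I)}b_u^2\,du\Big)^{1/2}. \tag{2}$$

All limits are taken along a sequence of grids and even window sizes $A=A_n$ such that
$$A\to\infty,\qquad A\|\Delta\|\to0 .$$
We write $\mathcal N(0,2)$ for the centred normal law of variance 2, which is denoted $\mathcal N(0,\sqrt2)$ in [2].

### Application

The Cox–Ingersoll–Ross model takes the form (1) after a square root transformation, provided its solution stays positive. This is the role of Theorem 2.1 of [2]. We do not use that theorem below. For completeness we note that it follows from McKean's classical argument, as presented by Mayerhofer, Pfaffel and Stelzer [8].

**Proposition 2.1.** *Let $a,k,\sigma$ be progressively measurable, with $k,\sigma$ bounded, $a$ almost surely locally integrable, and $\sigma^2\le2a$. If $r_0>0$, then $dr=(a-kr)\,dt+\sigma\sqrt r\,dW$ has a unique strong solution, and it never vanishes.*

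**Proof.** The coefficients are locally Lipschitz on $(0,\infty)$. So there is a unique solution up to the time $\zeta$ by which it has left every compact subset of $(0,\infty)$. A continuous local martingale on $[0,\zeta)$ has a finite limit almost surely on the event that it is bounded on one side [8, Lemma 4.2].

Work on $\{\zeta<\infty\}$ and put $e_t=\exp\int_0^tk\,du$. The local martingale $e_tr_t-\int_0^tea\,du$ is bounded below, so it converges and $r$ is bounded above. In
$$\log r_t=\log r_0+\int_0^t\Big(\frac{2a-\sigma^2}{2r}-k\Big)du+\int_0^t\frac{\sigma}{\sqrt r}\,dW$$
the last term is then bounded above, so it converges. Hence $\log r$ is bounded below as well, which contradicts the definition of $\zeta$. ∎

## 3 Volatility Estimation

### 3.1 The Estimator

For $t_j\le t<t_{j+1}$, the estimator of [2] is
$$S_{A,\Delta}(t)=\frac1A\sum_{|i-j|\le A/2}Y_i^2 .$$
For fixed $t\in(0,T)$ it is defined for all large $n$, and its window shrinks to $t$.

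### 3.2 Consistency and Asymptotic Normality

An almost sure limit depends on how the sequence is indexed. The relevant condition is
$$\sum_ne^{-\varepsilon A_n}<\infty\quad\text{for every }\varepsilon>0. \tag{S}$$
It holds when the limit is indexed by $A$ itself, with one grid for each window size. More generally, it holds when $A_n/\log n\to\infty$.

**THEOREM 3.1.** *Fix $t\in(0,T)$. Suppose that, almost surely, $\int_0^Tb_u^2\,du<\infty$ and $\sigma^2$ has finite one-sided limits at $t$. Then*
$$S_{A,\Delta}(t)\to\tfrac12\big[\sigma^2(t-)+\sigma^2(t+)\big] \tag{3}$$
*in probability, and almost surely under (S). If also $\sigma(t)\neq0$ almost surely, then*
$$\sqrt A\;\frac{S_{A,\Delta}(t)-\sigma^2(t)}{\sigma^2(t)}\Rightarrow\mathcal N(0,2) \tag{4}$$
*in each of the following cases:*

*(i) (A1) holds and $t$ is almost surely not a jump time;*

*(ii) (A2) holds and $A\|\Delta\|^{2m/(2m+1)}\to0$.*

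**Proof.** It rests on Proposition 3.1 below and is given in Appendix A. ∎

**Remark 3.1.** The moment assumptions (A0) and (B1) of [2] are not needed, and (B1) implies our condition on $b$. The one-sided limits and the condition $\sigma(t)\ne0$ are needed for (3) and (4) to make sense.

Condition (S) is not written in [2]. However, whenever it fails there are grids on which almost sure convergence fails, even for $X=W$ (Example C.1). For $m\le1$, the window condition in (ii) cannot be weakened (Example C.2). For $m>1$ the volatility is constant in time and (i) applies.

**Proposition 3.1.** *Let $I$ be a block with first index $l$, let $s\ge0$ be $\mathcal F_{t_l}$-measurable, and let $\varepsilon,x>0$. Outside an event of probability at most $2^{\#I/2}e^{-x}$,*
$$\sup_{J(I)}|\sigma-s|\le\varepsilon\quad\Longrightarrow\quad\big|\,\|Y\|_I-s\|Z\|_I\,\big|\le\beta_I+2\varepsilon\sqrt x . \tag{5}$$

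**Proof.** On $J(I)$, let $H$ be $(\sigma-s)/\varepsilon$ truncated to $[-1,1]$, and put $R_i=\Delta_i^{-1/2}\int_{t_i}^{t_{i+1}}H\,dW$. On the event on the left of (5) the truncation has no effect. By the local property of stochastic integrals, $Y_i=sZ_i+B_i+\varepsilon R_i$ almost surely on that event. The triangle inequality and (2) then give
$$\big|\,\|Y\|_I-s\|Z\|_I\,\big|\le\beta_I+\varepsilon\|R\|_I .$$

Since $|H|\le1$, the exponential martingale gives $E(e^{zR_i}\mid\mathcal F_{t_i})\le e^{z^2/2}$ for all real $z$. We integrate in $z$ against the centred normal law of variance $1/2$, a standard device for sub-Gaussian variables, and obtain
$$E\big(e^{R_i^2/4}\mid\mathcal F_{t_i}\big)\le\sqrt2 .$$
Successive conditioning gives $Ee^{\|R\|_I^2/4}\le2^{\#I/2}$. By Markov's inequality, $P(\|R\|_I>2\sqrt x)\le2^{\#I/2}e^{-x}$. ∎

## 4 Estimation of a Volatility Jump Time

As in Theorem 5.1 of [2], let the jump time $\tau=t_\rho\in(0,T)$ be deterministic. The values $\sigma_\pm=\sigma(\tau\pm)$ are random and may depend on $W$. Fix an integer $\lambda\ge2$ and put
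$$\theta=1-\frac1\lambda,\qquad\delta=\sigma_+^2-\sigma_-^2,\qquad v=\sigma_+^2+\sigma_-^2,\qquad\nu=\frac{\delta}{\sqrt{(\sigma_+^4+\sigma_-^4)/2}} .$$
The difference between the estimators with windows $A$ and $\lambda A$, multiplied by $A$, is
$$G(k)=A\big[S_{A,\Delta}(t_k)-S_{\lambda A,\Delta}(t_k)\big]=\sum_iw_{i-k}Y_i^2,\qquad w_i=\mathbf 1_{|i|\le A/2}-\tfrac1\lambda\mathbf 1_{|i|\le\lambda A/2}.$$

An index $c$ is a *crossing* if $G(c)G(c+1)\le0$ and $G(c+1)\ne0$. Let $\mathcal B$ be the event that there is a crossing with $|c-\rho|\le A/2$. On $\mathcal B$, let $c$ be any measurable choice of such a crossing. Define
$$L_-=\frac1{\sqrt A}\sum_{i<0}w_i(Z_{\rho+i}^2-1),\qquad L_+=\frac1{\sqrt A}\sum_{i\ge0}w_i(Z_{\rho+i}^2-1),\qquad U=\frac{\sigma_-^2L_-+\sigma_+^2L_+}{\theta\delta}.$$
Set $V=0$ outside $\mathcal B$, and define $V$ on $\mathcal B$ by
$$A^{-1/2}(\rho-c)=U+V .$$
Finally, let $\mathcal E$ be the event that $\tau$ is the only jump time in $[t_{\rho-\lambda A},t_{\rho+\lambda A}]$. This is condition (A3) of [2]. Under (A1′), $P(\mathcal E)\to1$, because there are finitely many jumps.

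**THEOREM 4.1.** *Suppose that (A0), (A1′) and (B1) hold, that $\tau$ is deterministic, and that $\delta\ne0$ almost surely.*

*(i) We have $P(\mathcal B)\to1$, $V\to0$ in probability, and*
$$U\Rightarrow\Big(\frac{\lambda}{\lambda-1}\Big)^{1/2}\nu^{-1}\,\mathcal N(0,2),$$
*where the normal variable is independent of $\nu$.*

*(ii) Let $\Gamma$ be a fixed event on which $|\delta|\ge\kappa$ for a constant $\kappa>0$, and such that $E(v^4\mathbf 1_\Gamma)<\infty$. For every $\alpha<1/2$ there is a constant $C$, independent of $n$, such that*
$$E\big(V^2\mathbf 1_{\mathcal E\cap\Gamma}\big)\le C\big(A\|\Delta\|+A^{-\alpha}\big).$$

**Proof.** This is done in Appendix B. ∎

**Remark 4.1.** Theorem 5.1 of [2] asserts a decomposition $U_1+V_1$, where $U_1$ has the limit law above and $V_1$ is small in mean square. The bound derived there is of order $A\|\Delta\|+\|\Delta\|^\alpha+A^{-\alpha}$ for $\alpha<1/4$. This statement follows with no further assumption: take $\Gamma=\{|\delta|\ge\kappa,\ v\le1/\kappa\}$, $V_1=V\mathbf 1_{\mathcal E\cap\Gamma}$ and $U_1=U+V-V_1$.

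The proof in [2] takes $U_1=U$. It works under (A3), treats $\delta$ as a constant and uses eighth moments of $\sigma$. In that setting $\mathcal E=\Gamma=\Omega$ is allowed, and (ii) extends the range $\alpha<1/4$ to $\alpha<1/2$. With $U_1=U$ and no restriction on $\delta$, the bound is false (Example C.3).

## A APPENDIX (Proof of Theorem 3.1)

Let $t_j\le t<t_{j+1}$ and $I=\{i:|i-j|\le A/2\}$, so that $AS_{A,\Delta}(t)=\|Y\|_I^2$. Since $J(I)$ shrinks to $t$, we have $\beta_I\to0$ almost surely.

**Consistency.** Assume (S). Split $I$ into $\{j\}$ and the blocks $I_-,I_+$ of $A/2$ indices on either side. Let $s_\pm$ be the value of $\sigma$ at the left end of $J(I_\pm)$. The intervals $J(I_\pm)$ lie strictly on either side of $t$. So, almost surely, $s_\pm\to\sigma(t\pm)$ and $\sup_{J(I_\pm)}|\sigma-s_\pm|\to0$. Also, $\sigma$ is bounded near $t$.

For each integer $k\ge1$, apply Proposition 3.1

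- to $I_\pm$, with $(s,\varepsilon,x)=(s_\pm,\,1/k,\,A)$;
- to $\{j\}$, with $(s,\varepsilon,x)=(0,\,k,\,A/k^4)$.

In each case $2\varepsilon\sqrt x=2\sqrt A/k$, and the exceptional probabilities are summable in $n$ by (S). Almost surely, for every large $k$, the premise of (5) holds for all large $n$. The Borel–Cantelli lemma, followed by $k\to\infty$, gives
$$\|Y\|_{I_\pm}=s_\pm\|Z\|_{I_\pm}+o(\sqrt A),\qquad Y_j=o(\sqrt A)\qquad\text{a.s.}$$

Chernoff's bound for a chi-square variable gives $P\big(\big|\|Z\|_{I_\pm}^2/A-\tfrac12\big|>\eta\big)\le2e^{-c_\eta A}$, with $c_\eta>0$ for each $\eta>0$. So $\|Z\|_{I_\pm}^2/A\to\frac12$ almost surely, again by (S). Squaring and adding the three pieces proves (3) almost surely.

Without (S), every subsequence has a further subsequence on which $A$ is strictly increasing, and (S) holds along it. Hence (3) holds in probability.

**Asymptotic normality.** Put $\omega=\sup_{J(I)}|\sigma-\sigma(t)|$. In case (i), almost surely $\omega=0$ for large $n$. In case (ii), the inequality $|\sigma(u)-\sigma(t)|\le|\sigma^2(u)-\sigma^2(t)|/\sigma(t)$ gives
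$$\sqrt A\,\omega\le\frac{K}{\sigma(t)}\sqrt A\,(A\|\Delta\|)^m=\frac K{\sigma(t)}\Big(A\|\Delta\|^{2m/(2m+1)}\Big)^{m+1/2}.$$
In both cases $\sqrt A\,\omega\to0$ almost surely.

Fix $\eta>0$ and apply Proposition 3.1 to $I$, with $s=\sigma(t_{j-A/2})$, $\varepsilon=\eta/\sqrt A$ and $x=A$. Since $\sup_{J(I)}|\sigma-s|\le2\omega$ and $|s-\sigma(t)|\le\omega$, with probability tending to one
$$\big|\,\|Y\|_I-\sigma(t)\|Z\|_I\,\big|\le\beta_I+2\eta+\omega\|Z\|_I .$$
Now $\|Z\|_I=O_P(\sqrt A)$ and $\eta$ is arbitrary, so $\|Y\|_I/\sigma(t)=\|Z\|_I+o_P(1)$. Squaring gives
$$\sqrt A\;\frac{S_{A,\Delta}(t)-\sigma^2(t)}{\sigma^2(t)}=\frac{\|Z\|_I^2-A}{\sqrt A}+o_P(1).$$
Here $\|Z\|_I^2$ is a sum of $A+1$ independent copies of a variable with mean 1 and variance 2. The ordinary Central Limit Theorem proves (4). ∎

## B APPENDIX (Proof of Theorem 4.1)

Shift the indices so that $\rho=0$, and let $I^*=\{i:|i|\le\lambda A\}$. Write $\sigma_i=\sigma(t_i)$ and $\xi_i=Z_i^2-1$. Constants $C$ do not depend on $n$.

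**First Step: two bounds.** By (A1′), $Y_i=\sigma_iZ_i+B_i$. By (2) and the Cauchy–Schwarz inequality,
$$\sum_{i\in I^*}|Y_i^2-\sigma_i^2Z_i^2|\le D:=2\beta_{I^*}\|\sigma Z\|_{I^*}+\beta_{I^*}^2 .$$
Assumption (B1) gives $E\beta_{I^*}^4\le C(A\|\Delta\|)^2$. Since $Z_i$ is independent of $\sigma_i$, (A0) gives $E\|\sigma Z\|_{I^*}^4\le CA^2$. Hence
$$ED^2\le CA^2\|\Delta\| . \tag{6}$$

Next, consider the usual scan statistic over the non-empty blocks $I\subset I^*$:
$$M=1+\max_I\ (\#I)^{-1/2}\Big|\sum_{i\in I}\xi_i\Big| .$$
For even $q$ we have $E(\sum_I\xi_i)^q\le C_q(\#I)^{q/2}$, because a product in the expansion has mean zero unless each of its indices appears at least twice. There are at most $(2\lambda A+1)^2$ blocks, so $EM^q\le C_q'A^2$. As $q$ is arbitrary, Jensen's inequality gives
$$EM^p\le C_{p,\eta}A^\eta\qquad\text{for all }p,\eta>0. \tag{7}$$

Put $y=vM/(\theta|\delta|)\ge1$ and $d=D/(\theta|\delta|)$. By (6) and (7),
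$$y=O_P(A^\eta)\ \text{ for every }\eta>0,\qquad d=o_P(\sqrt A). \tag{8}$$

**Second Step: $G$ is nearly affine.** We argue path by path on $\mathcal E$. There, for $i\in I^*$, we have $\sigma_i=\sigma_-$ if $i<0$ and $\sigma_i=\sigma_+$ if $i\ge0$. Cutting a block $I\subset I^*$ at zero shows that
$$\Big|\sum_{i\in I}\sigma_i^2\xi_i\Big|\le vM\sqrt{\#I}. \tag{9}$$
Since $\theta\delta\sqrt A\,U=\sum_iw_i\sigma_i^2\xi_i$, this gives $|U|\le3y$.

Let $|k|\le A/2+1$. Up to an error of at most $D$,
$$G(k)\quad\text{equals}\quad\sum_iw_{i-k}\sigma_i^2+\sum_iw_{i-k}\sigma_i^2\xi_i .$$
For $h\in\{A/2,\lambda A/2\}$, counting the indices on each side of zero gives $\sum_{|i-k|\le h}\sigma_i^2-hv-\delta k\in[0,v]$. So the first sum is within $v$ of $\theta\delta k$.

Moving a window by $k$ adds one block of size $|k|$ and removes another. There are two windows, so by (9) the second sum is within $4vM\sqrt{|k|}$ of its value $\theta\delta\sqrt A\,U$ at $k=0$. Writing $g=G/(\theta\delta)$, we obtain
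$$\big|g(k)-k-\sqrt A\,U\big|\le y+4y\sqrt{|k|}+d . \tag{10}$$

**Third Step: the crossing.** By (8) and (10), $g(\pm A/2)=\pm A/2+o_P(A)$. So $g(-A/2)<0<g(A/2)$ with probability tending to one. In that case the last $k<A/2$ with $g(k)\le0$ is a crossing. Thus $P(\mathcal B)\to1$.

On $\mathcal B\cap\mathcal E$, (10) places both $g(c)$ and $g(c+1)$ within $6y\sqrt{|c|+1}+d$ of $c+\sqrt A\,U$. Zero lies between $g(c)$ and $g(c+1)$, so
$$\sqrt A\,|V|=|c+\sqrt A\,U|\le6y\sqrt{|c|+1}+d . \tag{11}$$
Note that $|c|+1\le A$. If $d\ge y\sqrt A$, the right side of (11) is at most $7d$. Otherwise it is at most $7y\sqrt A$. Then $|U|\le3y$ gives $|c|+1\le11y\sqrt A$, which we substitute back into (11). In both cases
$$|V|\le20\,y^{3/2}A^{-1/4}+7\,d\,A^{-1/2}. \tag{12}$$

By (8) and (12), $V\to0$ in probability. Squaring (12) and using Hölder's inequality, we also get
$$E\big(V^2\mathbf 1_{\mathcal E\cap\Gamma}\big)\le C\kappa^{-3}A^{-1/2}\big(E\,v^4\mathbf 1_\Gamma\big)^{3/4}\big(EM^{12}\big)^{1/4}+C\kappa^{-2}A^{-1}ED^2 .$$
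With (6) and (7), this proves (ii).

**Fourth Step: the limit law.** On each side of zero, the non-zero weights $w_i$ are constant on two blocks. By the ordinary Central Limit Theorem, $L=(L_-,L_+)$ converges in law to two independent centred normal variables, each of variance
$$2\Big(\frac{\theta^2}2+\frac{\lambda-1}{2\lambda^2}\Big)=\theta .$$

It remains to show that this limit is independent of $(\sigma_-,\sigma_+)$. We use the classical zero–one argument for mixing in Rényi's sense. Let $\mathcal G_h$ be generated by the increments $W_{\tau+u}-W_\tau$, $|u|\le h$. Blumenthal's law, applied to the planar Brownian motion $(W_{\tau+u}-W_\tau,\,W_{\tau-u}-W_\tau)$, shows that $\bigcap_{h>0}\mathcal G_h$ is trivial.

For each $h>0$, $L$ is $\mathcal G_h$-measurable when $n$ is large. Hence, for any bounded random variable $\Phi$ and bounded continuous $f$,
$$\limsup_n\big|\operatorname{Cov}(\Phi,f(L))\big|\le\|f\|_\infty\,E\big|E(\Phi\mid\mathcal G_h)-E\Phi\big| .$$
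The right side tends to zero as $h\downarrow0$, by reverse martingale convergence. So $(\sigma_-,\sigma_+,L)$ converges in law, and the limit of $L$ is independent of $(\sigma_-,\sigma_+)$. Given $\sigma_\pm$, the limit of $U$ is therefore centred normal with variance
$$\frac{\sigma_-^4+\sigma_+^4}{\theta\delta^2}=\frac{\lambda}{\lambda-1}\cdot\frac2{\nu^2}.$$
This proves (i). ∎

## C APPENDIX (Necessity of the Restrictions)

These examples are not used in the proofs. In all three, $b=0$.

**Example C.1: condition (S).** Suppose that $\sum_ne^{-\varepsilon A_n}=\infty$ for some $\varepsilon>0$, and take $X=W$. Choose small, strictly decreasing numbers $h_n>0$ with $A_nh_n\to0$. Let the $n$th grid have mesh at most $2h_n$ and central cell $[t-h_{n+1},t+h_{n+1})$. Let it have $A_n/2$ cells in each of $[t-h_n,t-h_{n+1})$ and $[t+h_{n+1},t+h_n)$.

Dropping the central cell gives $A_nS_{A_n,\Delta}(t)\ge Q_n$, where the $Q_n$ are independent chi-square variables with $A_n$ degrees of freedom. By Cramér's theorem, for $\eta>0$,
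$$A_n^{-1}\log P\big(Q_n\ge(1+\eta)A_n\big)\to-\tfrac12\big(\eta-\log(1+\eta)\big).$$
This limit exceeds $-\varepsilon$ for small $\eta$. The second Borel–Cantelli lemma then gives $\limsup_nS_{A_n,\Delta}(t)\ge1+\eta$ almost surely, although $\sigma^2=1$.

**Example C.2: the window condition.** Take regular grids and $\sigma^2(u)=1+|u-t|^m$ with $0<m\le1$. The $Y_i$ are independent and Gaussian. So $\sqrt A\,(S_{A,\Delta}(t)-1)$ has bounded variance, and its mean is at least $\sqrt A\,(A\|\Delta\|/2)^m/(m+1)$. With bounded variances, (4) forces the means to tend to zero. This in turn forces $A\|\Delta\|^{2m/(2m+1)}\to0$.

**Example C.3: small jumps.** Let $\sigma^2=1$ before $\tau$ and $\sigma^2=1+\delta$ from $\tau$ on, where $\delta$ is $\mathcal F_0$-measurable and uniform on $(0,1)$. Fix $A$ and use the indices of Appendix B.

Consider the event that $Z_{-A/2}^2$ exceeds a large constant while $Z_i^2\le1$ for all other $i\in I^*$. It has positive probability and is independent of $\delta$. On it, whatever the value of $\delta$, we have $G(0)>0>G(1)$ and $U\ge1/\delta$. So $\mathcal B$ occurs and $|V|\ge1/\delta-\sqrt A$. Therefore $EV^2=\infty$.
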